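\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal R\'enyi Bounds on Binary Information Combining at Every Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information combining asks how uncertain the sum of independent bits can be, given the uncertainty of each bit conditioned on its own side information. For R\'enyi entropies, the known optimal answers rest on a convexity or concavity property. This property fails at some orders and has only been conjectured at others.

In this work we remove the hypothesis. For two bits with finite classical side information, we determine the optimal lower and upper bounds at every order $0<\alpha<\infty$ for the conditional entropies of Arimoto, Hayashi, Jizba--Arimitsu and Cachin. The new cases are Arimoto's entropy for $1<\alpha<2$ and Cachin's entropy for $\alpha\neq1$. Each bound is the optimum of an explicit function of one variable. The extremal channels are binary symmetric channels that sometimes erase, or sometimes disclose, their input. For these two entropies we also find the exact orders at which the usual symmetric and erasure bounds hold, and we prove both convexity conjectures of Hirche with optimal thresholds.

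Finally, we treat sums of $n$ bits. There the optimal lower bound follows a water-filling rule and the optimal upper bound is an optimization over $n$ variables.
\end{abstract}

\section{Introduction}
A check node in belief propagation and the minus transform of a polar code both add independent bits, each of which comes with a noisy observation. The conditional entropies of the summands do not determine the conditional entropy of the sum, but they confine it to an interval. \emph{Bounds on information combining} describe this interval. For the Shannon entropy its lower end is attained by binary symmetric channels (BSC), which is Mrs.\ Gerber's Lemma~\cite{WZ73}, and its upper end by binary erasure channels (BEC)~\cite{LHHH05,SSZ05,RU08}.

Hirche~\cite{H20} studied the same question for four conditional R\'enyi entropies, $H^A_\alpha$, $H^H_\alpha$, $H^J_\alpha$ and $H^C_\alpha$. He showed that the BSC and the BEC are extremal whenever an associated function of two variables is separately convex or separately concave. This solves the problem for $H^H_\alpha$ and $H^J_\alpha$. For Arimoto's entropy $H^A_\alpha$ and Cachin's entropy $H^C_\alpha$ he found numerically that the property fails at some orders between $1$ and $2$. He conjectured it for further ranges of orders and asked for bounds that do not need it.

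In this work we give the optimal bounds for two bits with finite classical side information, for all four entropies and all finite positive orders (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The entropy of the sum is minimized by BSCs with erasures. It is maximized by BSCs that, with some probability, disclose their input instead. In both cases a single number fixes the two crossover probabilities. The proofs cover a continuous family of entropies that joins $H^C_\alpha$ to $H^A_\alpha$.

We also determine when these bounds reduce to the usual ones. The answer is in Table~\ref{tab}. Its first column of thresholds proves the two conjectures of~\cite{H20} with the best possible constants. The second shows that the BEC bound stays true on a range of orders where the convexity behind it has already failed.

Finally, Section~\ref{sec:n} gives the optimal bounds for check nodes of any degree.

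\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\caption{The orders $\alpha\in(0,\infty)$ at which the BSC and BEC values bound the entropy of $X_1+X_2$ for all pairs of channels. Each condition is necessary and sufficient. The number $\alpha_E$ is the root of $(\alpha+1)2^{1/\alpha}=4$ in $(3/2,2)$.}
\label{tab}
\centering
\begin{tabular}{c|cccc}
 & BSC is a lower bound & BEC is an upper bound & BEC is a lower bound & BSC is an upper bound\\ \hline
$H^A_\alpha$ & $\alpha\le 3/2$ & $\alpha\le\alpha_E\approx1.578$ & $\alpha\ge2$ & $\alpha\ge2$\\
$H^C_\alpha$ & $\alpha\le(\sqrt{13}-1)/2\approx1.303$ & $\alpha\le2\log2\approx1.386$ & $\alpha\ge2$ & $\alpha\ge2$
\end{tabular}
\end{table}

\section{Background and previous results}
Throughout, the pairs $(X_i,Y_i)$ are independent, $X_i$ is a bit, $Y_i$ takes finitely many values, and logarithms are natural. For a conditional entropy $H^*_\alpha$ put $H_i=H^*_\alpha(X_i|Y_i)$. Two BSCs with uniform inputs and these entropies give the sum the entropy
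\begin{align}
h_\alpha\big(h_\alpha^{-1}(H_1)\ast h_\alpha^{-1}(H_2)\big),\label{eq:BSC}
\end{align}
where $h_\alpha$ is the binary R\'enyi entropy on $[0,\frac12]$ and $p\ast q=p+q-2pq$. We call this the \emph{BSC value} and define the \emph{BEC value} in the same way. At $\alpha=1$ they are the optimal lower and upper bounds, so from now on $\alpha\ne1$.

With $k_\alpha(p)=(p^\alpha+(1-p)^\alpha)^{1/\alpha}$, the functions that~\cite{H20} associates with $H^A_\alpha$ and $H^C_\alpha$ are
\begin{align}
F^A_\alpha(x,y)=k_\alpha\big(k_\alpha^{-1}(x)\ast k_\alpha^{-1}(y)\big),\qquad
F^C_\alpha(x,y)=h_\alpha\big(h_\alpha^{-1}(x)\ast h_\alpha^{-1}(y)\big).
\end{align}
Convexity and concavity of these functions always refer to each variable separately. The function $F^A_\alpha$ is convex for $\alpha\ge2$ by the work of Hsu, Asoodeh, Salamatian and Calmon~\cite{HASC18}. It is also convex for $\alpha<1$, which Alsan proved in terms of Gallager's function $E_0$~\cite[Lemma~5]{A13}. The numerical counterexamples in~\cite{H20} cover $\alpha\in(1.58,1.97)$ for $F^A_\alpha$ and $\alpha\in(1.387,1.95)$ for $F^C_\alpha$. The two conjectures made there are as follows.
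\begin{itemize}
\item For some $\hat\alpha\in(1,1.5783)$, the function $F^A_\alpha$ is convex for $\alpha<1$ and concave for $1<\alpha\le\hat\alpha$. The first half is Alsan's lemma.
\item For some $\hat\alpha\in(1,1.3863)$, the function $F^C_\alpha$ is convex for $\alpha<\hat\alpha$ and concave for $\alpha\ge2$.
\end{itemize}
Later work used the result for $H^H_\alpha$ to bound the Arimoto entropy at a variable node~\cite{HGT23} and to compare symmetric channels~\cite{H25}. It does not treat the missing orders for the sum.

When one channel is held fixed, optimizing over the other amounts to finding a convex or concave envelope, as in Witsenhausen and Wyner~\cite{WW75} and in~\cite{HASC18}. Here all channels vary, so we need to know the shape of that envelope for an arbitrary fixed channel. Lemma~\ref{lem:inflection} provides it.

\section{Conditional R\'enyi entropies}\label{sec:def}
We use the two-parameter family
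\begin{align}
H_{\alpha,\beta}(X|Y)&=\frac{\alpha}{\beta(1-\alpha)}\log\sum_yp(y)\Big(\sum_xp(x|y)^\alpha\Big)^{\beta/\alpha},\qquad\beta>0,\\
H_{\alpha,0}(X|Y)&=\frac1{1-\alpha}\sum_yp(y)\log\sum_xp(x|y)^\alpha,
\end{align}
which is due, up to parametrization, to Hayashi and Tan~\cite{HT17}; see also~\cite{LLY25}. It contains the entropies of Arimoto~\cite{Ar77}, of Hayashi and \v{S}kori\'c et al.~\cite{Ha11,Sk11}, and of Cachin~\cite{Ca97}:
\begin{align}
H^A_\alpha=H_{\alpha,1},\qquad H^H_\alpha=H_{\alpha,\alpha},\qquad H^C_\alpha=H_{\alpha,0}.
\end{align}
We call $(\alpha,\beta)$ \emph{admissible} if $\alpha\in(0,\infty)\setminus\{1\}$ and either $\beta\in[0,1]$ or $\beta=\alpha$.

The entropy of Jizba and Arimitsu~\cite{JA04} is $H^J_\alpha(X|Y)=H_\alpha(XY)-H_\alpha(Y)$. It equals $H^H_\alpha$ evaluated with the same $p(x|y)$ and the tilted marginal $\tilde p(y)\propto p(y)^\alpha$, a device used in~\cite{H20}. Tilting is a bijection on distributions and preserves products. Hence $H^J_\alpha$ has the same optimal bounds as $H^H_\alpha$, and we need not treat it separately.

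As in~\cite{A13}, we describe a pair $(X,Y)$ by its \emph{bias} $Z=|p(0|Y)-p(1|Y)|\in[0,1]$. Every finitely supported law on $[0,1]$ is the law of a bias: send a uniform bit through a BSC with random crossover probability $(1-Z)/2$ and tell the receiver $Z$. The bias of a sum of independent bits is the product of their biases. Define
\begin{align}
N(z)=\frac{(1+z)^\alpha+(1-z)^\alpha}2,\qquad \tau=\frac{\beta(\alpha-1)}\alpha,\qquad
\phi(z)=\frac{N(z)^{\beta/\alpha}-1}{2^\tau-1},
\end{align}
with $\phi=\log N/\log N(1)$ if $\beta=0$. This is an increasing bijection of $[0,1]$, smooth with $\phi'>0$ on $(0,1)$. For $\alpha>1$ it is continuously differentiable on $[0,1]$. Since $\sum_xp(x|Y)^\alpha=2^{1-\alpha}N(Z)$, we have
\begin{align}
H_{\alpha,\beta}(X|Y)=\cH\big(\E\,\phi(Z)\big),\qquad \cH(K)=\log2-\frac1\tau\log\big(1+(2^\tau-1)K\big),
\end{align}
with $\cH(K)=(1-K)\log2$ if $\beta=0$. The function $\cH$ is strictly decreasing. Put
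\begin{align}
K_i=\cH^{-1}(H_i),\qquad \zeta_i=\phi^{-1}(K_i)=1-2h_\alpha^{-1}(H_i).
\end{align}
Our task is to find the range of $\E\,\phi(Z_1\cdots Z_n)$ over independent $Z_i$ with $\E\,\phi(Z_i)=K_i$. This range is an interval, since we can interpolate linearly between laws. We assume $0<K_i<1$ throughout, because otherwise $Z_i$ is identically $0$ or $1$.

Two families of channels with the prescribed value $K_i$ will appear.
\begin{itemize}
\item The \emph{erasing BSC} with parameter $z\in[\zeta_i,1]$ has bias $z$ with probability $K_i/\phi(z)$ and bias $0$ otherwise.
\item The \emph{disclosing BSC} with parameter $z\in[0,\zeta_i]$ has bias $z$ with probability $(1-K_i)/(1-\phi(z))$ and bias $1$ otherwise.
\end{itemize}
Each family has the BSC at the endpoint $z=\zeta_i$ and the BEC at the other endpoint. In this notation the BSC value is $\cH(\phi(\zeta_1\zeta_2))$ and the BEC value is $\cH(K_1K_2)$.

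\section{Optimal R\'enyi bounds on information combining}
\subsection{Convexity and the form of the extremal channels}
A dot denotes the operator $z\frac{d}{dz}$. For $0<z<1$ let
\begin{align}
\psi=\dot\phi,\qquad \eta(z)=\frac{z\phi''(z)}{\phi'(z)},\qquad \eps=\frac\psi\phi,\qquad\text{so that}\qquad\dot\psi=(1+\eta)\psi .
\end{align}
Alsan's convexity proof~\cite{A13} amounts to showing that $\eta$ is monotone. We need to understand $\eta$ also when it is not. Set
\begin{align}
\beta_c(\alpha)=\frac{2(\alpha^2+\alpha-3)}{3(\alpha-1)}.
\end{align}
We call an admissible pair $(\alpha,\beta)$
\begin{itemize}
\item \emph{intermediate} if $1<\alpha<2$, $\beta\in[0,1]$ and $\beta<\beta_c(\alpha)$;
\item \emph{reversed} if $\alpha\ge2$ and $\beta\in[0,1]$, or if $\beta=\alpha\in[2,3]$;
\item \emph{regular} otherwise.
\end{itemize}
The intermediate orders are $3/2<\alpha<2$ for $H^A_\alpha$ and $(\sqrt{13}-1)/2<\alpha<2$ for $H^C_\alpha$.

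\begin{lem}[Shape of $\eta$]\label{lem:shape}
The function $\eta$ is nondecreasing for regular pairs and nonincreasing for reversed pairs, in both cases strictly if $\beta\in[0,1]$. For intermediate pairs, $\eta>0$, $\eta(0+)=1$, $\eta<1$ near $0$, $\eta(1-)=\infty$, and $\eta\circ\phi^{-1}$ is strictly convex.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

We record three consequences for intermediate pairs.
\begin{itemize}
\item[(P1)] There are $0<z_\eta<z_*<1$ such that $\dot\eta<0$ on $(0,z_\eta)$, $\dot\eta>0$ on $(z_\eta,1)$, and $\eta(z_*)=1$. Moreover $\ddot\eta\ge(1+\eta)\dot\eta$, because $d\eta/d\phi=\dot\eta/\psi$ is increasing.
\item[(P2)] The function $\Psi=\psi\circ\phi^{-1}$ satisfies $\Psi'=1+\eta\circ\phi^{-1}$. So $\Psi$ and $\Psi''$ are strictly increasing.
\item[(P3)] There is $z_\eps\in(0,1)$ such that $\eps$ strictly decreases on $(0,z_\eps]$, starting from $\eps(0+)=2$, and strictly increases on $[z_\eps,1]$.
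\end{itemize}
To see (P3), note that $\eps(\phi^{-1}(x))=\Psi(x)/x=\int_0^1\Psi'(tx)\,dt$ is strictly convex in $x$, tends to $2$ at $0$, and is below $2$ near $0$. Near $z=1$ the function $\eps$ is bounded, so $\dot\eps=\eps(1+\eta-\eps)>0$ there.

If all channels but one are fixed, and $W$ is the product of their biases, the quantity to be optimized is $\E\,\Gamma_W(\phi(Z))$, where $Z$ is the remaining bias and
\begin{align}
\Gamma_W(x)=\E\,\phi\big(W\phi^{-1}(x)\big),\qquad x\in[0,1].
\end{align}
An average of functions with one inflection point can have many inflection points. The next lemma shows that this does not happen here.

\begin{lem}[One inflection point]\label{lem:inflection}
Let $W$ take finitely many values in $[0,1]$. Then $\Gamma_W$ is concave for regular pairs, convex for reversed pairs, and linear if $W\in\{0,1\}$ almost surely. If the pair is intermediate and $\Pr(0<W<1)>0$, there is $x_0\in(0,1)$ such that $\Gamma_W$ is strictly convex on $[0,x_0]$ and strictly concave on $[x_0,1]$.
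\end{lem}
\begin{proof}
The linear case is clear. Conditioning on $W>0$ only rescales $\Gamma_W$, so assume $W>0$. Put $\rho(z)=\Gamma_W'(\phi(z))=\E\,\psi(zW)/\psi(z)$ and $r=(1-\eta)\psi$. Differentiation gives
\begin{align}
\psi(z)\dot\rho(z)=\E\big[\psi(zW)\big(\eta(zW)-\eta(z)\big)\big]=\rho(z)r(z)-\E\,r(zW).\label{eq:rho}
\end{align}
The middle expression and Lemma~\ref{lem:shape} settle the regular and reversed cases.

In the intermediate case the same expression and (P1) give $\dot\rho>0$ on $(0,z_\eta]$ and $\dot\rho<0$ on $[z_*,1)$. It suffices to show that $\ddot\rho<0$ at every zero of $\dot\rho$ in $(z_\eta,z_*)$, for then there is exactly one such zero. On $(0,z_*)$ we have $r>0$, and we set
\begin{align}
\kappa=\frac{\dot r}r=1+\eta-\frac{\dot\eta}{1-\eta},\qquad\text{so that}\qquad
\dot\kappa=\dot\eta-\frac{\ddot\eta}{1-\eta}-\frac{\dot\eta^2}{(1-\eta)^2}.
\end{align}
On $(z_\eta,z_*)$ we have $\ddot\eta\ge(1+\eta)\dot\eta>0$ and $0<\eta<1$, hence $\dot\kappa<0$. On $(0,z_\eta]$ we have $\kappa\ge1+\eta\ge1+\eta(z_\eta)=\kappa(z_\eta)$. Therefore $\kappa(z')>\kappa(z)$ whenever $z\in(z_\eta,z_*)$ and $0<z'<z$.

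Now let $\dot\rho(z)=0$ with $z\in(z_\eta,z_*)$, so that $\rho(z)r(z)=\E\,r(zW)$. Differentiating~\eqref{eq:rho} yields
\begin{align}
\psi(z)\ddot\rho(z)=\rho(z)\dot r(z)-\E\,\dot r(zW)=\E\big[r(zW)\big(\kappa(z)-\kappa(zW)\big)\big]<0,
\end{align}
as required.
\end{proof}

\begin{cor}[The conjectures of~\cite{H20}]\label{cor:conj}
The function $F^A_\alpha$ is convex for $\alpha<1$ and for $\alpha\ge2$, concave for $1<\alpha\le3/2$, and neither for $3/2<\alpha<2$. The function $F^C_\alpha$ is convex for $\alpha\le(\sqrt{13}-1)/2$, concave for $\alpha\ge2$, and neither in between.
\end{cor}
\begin{proof}
Take $W$ constant in Lemma~\ref{lem:inflection}. Each of the two functions arises from $\phi(\phi^{-1}(x)\phi^{-1}(y))$ by one affine change of coordinate, applied to both arguments and to the value. The change is increasing for $F^A_\alpha$ with $\alpha>1$. In the other cases it is decreasing, and so exchanges convexity and concavity. The case $F^C_1$ is~\cite{WZ73}.
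\end{proof}

\begin{lem}[Extremal channels]\label{lem:reduction}
Fix $n\ge2$ and $K_1,\dots,K_n\in(0,1)$. For regular pairs, $\E\,\phi(Z_1\cdots Z_n)$ is maximized by BSCs and minimized by BECs. For reversed pairs these roles are exchanged. For intermediate pairs it is maximized by erasing BSCs and minimized by disclosing BSCs.
\end{lem}
\begin{proof}
We replace the channels one at a time. At step $i$ the objective is $\E\,\Gamma_W(V)$, where $W=\prod_{j\ne i}Z_j$ and $V=\phi(Z_i)$ has mean $K_i$. If $\Gamma_W$ is concave, replacing $V$ by its mean does not decrease the objective, and spreading $V$ to $\{0,1\}$ with the same mean does not increase it. If $\Gamma_W$ is convex the opposite holds. This is the argument of~\cite{H20}. It covers regular and reversed pairs, as well as any step in which $\Gamma_W$ is linear.

Otherwise take $x_0$ from Lemma~\ref{lem:inflection}. First spread the mass of $V$ in $[0,x_0]$ to $\{0,x_0\}$, preserving its mean. Then collect all mass in $[x_0,1]$ at its mean. Neither operation decreases the objective, and the resulting law has just one nonzero value. It is therefore an erasing BSC. For the minimum, spread the mass in $[x_0,1]$ to $\{x_0,1\}$ and then collect all mass in $[0,x_0]$. This gives a disclosing BSC and does not increase the objective.

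After $n$ steps all channels have the stated form. The extrema are attained because the objective is continuous in the parameters, which range over compact intervals.
\end{proof}

\subsection{Bounds for $H_{\alpha,\beta}(X_1+X_2|Y_1Y_2)$}
Write $\vee$ for maximum and $\wedge$ for minimum, and define
\begin{align}
R(z,w)=\frac{\phi(zw)}{\phi(z)\phi(w)},\qquad S(z,w)=\frac{\phi(z)\phi(w)-\phi(zw)}{(1-\phi(z))(1-\phi(w))}.
\end{align}
For channels with parameters $z_1,z_2$, direct evaluation gives
\begin{align}
\E\,\phi(Z_1Z_2)=\begin{cases}K_1K_2\,R(z_1,z_2)&\text{for erasing BSCs,}\\
K_1K_2-(1-K_1)(1-K_2)\,S(z_1,z_2)&\text{for disclosing BSCs.}\end{cases}\label{eq:values}
\end{align}
We will also use
\begin{align}
z\,\partial_z\log R(z,w)=\eps(zw)-\eps(z),\qquad R(1,w)=1.\label{eq:dR}
\end{align}

\begin{thm}[Optimal lower bound]\label{thm:lower}
For every admissible $(\alpha,\beta)$ and all $K_1,K_2\in(0,1)$,
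\begin{align}
H_{\alpha,\beta}(X_1+X_2|Y_1Y_2)\ge\cH\Big(K_1K_2\max_{\theta\in[0,1]}R(\zeta_1\vee\theta,\zeta_2\vee\theta)\Big).
\end{align}
Equality holds for the erasing BSCs with parameters $\zeta_i\vee\theta$, where $\theta$ attains the maximum.
\end{thm}
\begin{proof}
By~\eqref{eq:values}, every $\theta$ gives an attainable value. The choices $\theta=0$ and $\theta=1$ give BSCs and BECs, so Lemma~\ref{lem:reduction} proves the theorem for regular and reversed pairs.

For an intermediate pair, the same lemma reduces the problem to maximizing $R$ on $[\zeta_1,1]\times[\zeta_2,1]$. If the maximum is $1$, take $\theta=1$. Otherwise a maximizer has both coordinates below $1$, and we label it so that $z_1\le z_2<1$. Since $z_1$ may be increased, \eqref{eq:dR} gives $\eps(z_1z_2)\le\eps(z_1)$. By (P3) this forces $z_1>z_\eps$. If $z_2>z_1$, then $\eps(z_2)>\eps(z_1)\ge\eps(z_1z_2)$. So $R$ has a negative derivative in $z_2$, and $z_2=\zeta_2$. Whether $z_2>z_1$ or $z_2=z_1$, we obtain $z_i=\zeta_i\vee\theta$ with $\theta=z_1$.
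\end{proof}

Theorem~\ref{thm:n} below identifies the optimal $\theta$ for intermediate pairs. The upper bound has a similar form, but its proof needs the full strength of (P2).

\begin{thm}[Optimal upper bound]\label{thm:upper}
For every admissible $(\alpha,\beta)$ and all $K_1,K_2\in(0,1)$,
\begin{align}
H_{\alpha,\beta}(X_1+X_2|Y_1Y_2)\le\cH\Big(K_1K_2-(1-K_1)(1-K_2)\max_{\theta\in[0,1]}S(\zeta_1\wedge\theta,\zeta_2\wedge\theta)\Big).
\end{align}
Equality holds for the disclosing BSCs with parameters $\zeta_i\wedge\theta$, where $\theta$ attains the maximum.
\end{thm}
\begin{proof}
Again every $\theta$ gives an attainable value, and $\theta=0$ and $\theta=1$ give BECs and BSCs. So we may assume that the pair is intermediate. By Lemma~\ref{lem:reduction} we must maximize $S$ on the rectangle $[0,\zeta_1]\times[0,\zeta_2]$. Let $s$ be the maximum. As $S$ vanishes on the axes, $s\ge0$, and if $s=0$ we take $\theta=0$.

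Let $s>0$ and label a maximizer $(z,w)$ so that $0<z\le w$. If $z=w$ or $z=\zeta_1$, then $\theta=w$ works. We assume $z<w$ and $z<\zeta_1$ and derive a contradiction.

Since $\psi$ is strictly increasing,
\begin{align}
\phi(z)-\phi(zw)=\int_w^1\psi(zt)\frac{dt}t<\int_w^1\psi(t)\frac{dt}t=1-\phi(w),
\end{align}
which is equivalent to $s<1$. Put $f=s+(1-s)\phi$, a positive increasing function with $f(1)=1$. Expanding shows that
\begin{align}
f(z')f(w')-f(z'w')=(1-s)(1-\phi(z'))(1-\phi(w'))\big(S(z',w')-s\big).
\end{align}
Thus $f(z')f(w')\le f(z'w')$ on the rectangle, with equality at $(z,w)$. For small $\delta>0$ the point $(ze^\delta,we^{-\delta})$ lies in the rectangle and has the same product of coordinates. Differentiating at $\delta=0$ gives $\dot f(z)/f(z)\le\dot f(w)/f(w)$.

Define $P>0$ on $(s,1)$ by $\dot f=P(f)$. Then $P(t)=(1-s)\Psi(\frac{t-s}{1-s})$, so $P''$ is strictly increasing by (P2). With $a=f(z)$ and $d=f(w)$ we have shown that
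\begin{align}
s<f(zw)=ad<a<d<1,\qquad \frac{P(a)}a\le\frac{P(d)}d.\label{eq:ad}
\end{align}
Let $\ell$ be the affine function that agrees with $P$ at $a$ and $d$. Newton's interpolation formula reads
\begin{align}
\frac{P(t)}t=\frac{\ell(t)}t+\Big(t+\frac{ad}t-a-d\Big)P[a,d,t],\label{eq:newton}
\end{align}
where $P[a,d,t]$ is the second divided difference. We compare~\eqref{eq:newton} at $t\in(d,1)$ and at $t'=ad/t\in(ad,a)$.
\begin{itemize}
\item The function $\ell(t)/t$ is monotone for $t>0$, and so it is nondecreasing by~\eqref{eq:ad}.
\item The bracket equals $(t-a)(t-d)/t>0$ and takes the same value at $t$ and $t'$.
\item The divided difference is the integral of $P''(\lambda_0a+\lambda_1d+\lambda_2t)$ over the simplex of weights $(\lambda_0,\lambda_1,\lambda_2)$. It is therefore strictly increasing in $t$.
\end{itemize}
Hence $P(t')/t'<P(t)/t$. The map $t\mapsto t'$ takes $(d,1)$ onto $(ad,a)$ and preserves the measure $dt/t$, so
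\begin{align}
\int_d^1\frac{dt}{P(t)}<\int_{ad}^a\frac{dt}{P(t)}.
\end{align}
But substituting $t=f(y)$ turns the two sides into $\int_w^1dy/y$ and $\int_{zw}^zdy/y$, which are equal. This is the desired contradiction.
\end{proof}

\subsection{Validity of the BSC and BEC bounds}
For regular pairs the BSC value is the optimal lower bound on the entropy and the BEC value is the optimal upper bound. For reversed pairs the roles are exchanged.\footnote{Since $H^C_\alpha$ is a plain average, convexity of $F^C_\alpha$ makes the BSC value a lower bound on both sides of $\alpha=1$. The directions printed in~\cite{H20} for $H^C_\alpha$ with $\alpha>1$ should be read accordingly.} If $\beta\in[0,1]$, the two values differ in both regimes, because $\eta$ is strictly monotone in~\eqref{eq:rho}. It remains to consider intermediate pairs. Let
\begin{align}
c=\lim_{z\to0}\frac{\phi(z)}{z^2}=\frac{\beta(\alpha-1)}{2(2^\tau-1)},\qquad\text{with } c=\frac\alpha{2\log2}\text{ if }\beta=0.
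\end{align}

\begin{thm}[BSC and BEC bounds at intermediate orders]\label{thm:thresholds}
Let $(\alpha,\beta)$ be intermediate.
\begin{enumerate}
\item The entropy of the sum is below the BSC value for some channels and above it for others.
\item For all $K_1,K_2\in(0,1)$, the optimal lower bound is strictly below the BEC value.
\item If $c\le1$, the BEC value is the optimal upper bound for all $K_1,K_2\in(0,1)$. If $c>1$, it is an upper bound for no such $K_1,K_2$.
\end{enumerate}
\end{thm}
\begin{proof}
For 1), let $Z_2$ be a constant $w\in(0,1)$. Let $\phi(Z_1)$ take two values, both in the strictly convex part of $\Gamma_w$ or both in its strictly concave part, and apply Jensen's inequality.

For 2), Equation~\eqref{eq:dR} and (P3) give
\begin{align}
\log R(z,w)=\int_z^1\big(\eps(t)-\eps(tw)\big)\frac{dt}t>0\qquad\text{if }z,w<1\text{ and }zw\ge z_\eps.\label{eq:Rbig}
\end{align}
Now take $\theta$ close to $1$ in Theorem~\ref{thm:lower}.

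For 3), suppose first that $c>1$. Then $\phi(\theta)^2-\phi(\theta^2)=c(c-1)\theta^4+o(\theta^4)$ is positive for small $\theta>0$, so the maximum in Theorem~\ref{thm:upper} is positive.

Now let $c\le1$ and fix $w\in(0,1)$. By (P3), the difference $\eps(zw)-\eps(z)$ is positive for $z\le z_\eps$, decreasing while $zw\le z_\eps\le z$, and negative when $zw\ge z_\eps$. So it can change sign only from positive to negative, and~\eqref{eq:dR} gives
\begin{align}
R(z,w)\ge R(0+,w)\wedge R(1,w)=\frac{w^2}{\phi(w)}\wedge1 .
\end{align}
Likewise $w\,\partial_w\log(w^2/\phi(w))=2-\eps(w)$ can change sign only from positive to negative. So $w^2/\phi(w)\ge c^{-1}\wedge1=1$. Hence $R\ge1$ and $S\le0$, and the maximum in Theorem~\ref{thm:upper} is $0$.
\end{proof}

For $H^C_\alpha$ the condition $c\le1$ reads $\alpha\le2\log2$. For $H^A_\alpha$ it reads $(\alpha+1)2^{1/\alpha}\le4$. The derivative of the left side has the sign of $\alpha^2-(\alpha+1)\log2$, which is positive on $[3/2,2]$. The left side is below $4$ at $3/2$ and above $4$ at $2$, so the condition is $\alpha\le\alpha_E$. This completes the proof of Table~\ref{tab}.

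The theorem also accounts for the numbers $1.5783$ and $1.3863$ found numerically in~\cite{H20}. The test used there compares the BSC and BEC values, that is, it checks the sign of $S(z,z)$. It therefore locates the failure of the BEC bound, which occurs later than the failure of convexity.

\section{Check nodes of arbitrary degree}\label{sec:n}
We now add $n\ge2$ bits. For regular and reversed pairs, Lemma~\ref{lem:reduction} shows that the optimal bounds are $\cH(\phi(\prod_i\zeta_i))$ and $\cH(\prod_iK_i)$. The following theorem covers the remaining pairs.

\begin{thm}[Optimal bounds for $n$ bits]\label{thm:n}
Let $(\alpha,\beta)$ be intermediate and $K_1,\dots,K_n\in(0,1)$. The attainable values of $H_{\alpha,\beta}(X_1+\dots+X_n|Y_1\cdots Y_n)$ form the interval $[\cH(K_{\max}),\cH(K_{\min})]$, with endpoints given as follows.

Put $\pi(t)=\prod_i(\zeta_i\vee t)$. There is a smallest $\theta\in[\min_i\zeta_i,1)$ with $\eps(\theta)\ge\eps(\pi(\theta))$, and
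\begin{align}
K_{\max}=\phi(\pi(\theta))\prod_{i=1}^n\frac{K_i}{\phi(\zeta_i\vee\theta)}.
\end{align}
With $q_i=(1-K_i)/(1-\phi(z_i))$,
\begin{align}
K_{\min}=\min_{0\le z_i\le\zeta_i}\ \sum_{T\subseteq\{1,\dots,n\}}\phi\Big(\prod_{i\in T}z_i\Big)\prod_{i\in T}q_i\prod_{i\notin T}(1-q_i).\label{eq:Kmin}
\end{align}
\end{thm}
\begin{proof}
Equation~\eqref{eq:Kmin} is Lemma~\ref{lem:reduction} written out for disclosing BSCs. By the same lemma, $K_{\max}/\prod_iK_i$ is the maximum of $R_n=\phi(\prod_iz_i)/\prod_i\phi(z_i)$ over $z_i\in[\zeta_i,1]$. Fix a maximizer and put $p=\prod_iz_i$ and $\theta=\min_iz_i$. By~\eqref{eq:Rbig} the maximum exceeds $1$. So at least two coordinates are below $1$, and $p<\theta<1$.

We have $z_i\partial_{z_i}\log R_n=\eps(p)-\eps(z_i)$. A smallest coordinate may be increased, so $\eps(p)\le\eps(\theta)$, and then $\theta>z_\eps$ by (P3). Any coordinate $z_j>\theta$ has $\eps(z_j)>\eps(\theta)\ge\eps(p)$, hence a negative partial derivative, hence $z_j=\zeta_j$. Thus $z_i=\zeta_i\vee\theta$ for all $i$, $p=\pi(\theta)$, and $\theta\ge\min_i\zeta_i$.

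It remains to show that $\theta$ is the smallest solution of the stated inequality. Suppose that $\min_i\zeta_i\le t<\theta$ and $\eps(t)\ge\eps(\pi(t))$. Since $\pi(t)<t$, we get $t>z_\eps$, and so $\eps(\pi(t))\le\eps(t)<\eps(\theta)$. By (P3), $\eps<\eps(\theta)$ on all of $[\pi(t),\theta)$, and in particular $\eps(p)<\eps(\theta)$. But the coordinate with the smallest $\zeta_i$ equals $\theta$ and is interior to its range, which forces $\eps(p)=\eps(\theta)$. So no such $t$ exists.
\end{proof}

The lower bound is thus a water-filling rule. Channels with $\zeta_i\ge\theta$ are BSCs. All others have their bias raised to the common level $\theta$ and compensate with erasures. In particular, at an intermediate pair, BSCs minimize the entropy for given $K_1,\dots,K_n$ if and only if $\eps(\min_i\zeta_i)\ge\eps(\prod_i\zeta_i)$.

\section{Conclusions}
We have determined the exact range of the conditional R\'enyi entropy of a sum of independent bits with finite classical side information, for the four definitions considered in~\cite{H20} and every finite positive order. Where the convexity behind Mrs.\ Gerber's Lemma fails, the convexity of $\eta\circ\phi^{-1}$ takes its place. It fixes the form of the extremal channels and, for two bits, leaves one free parameter in each bound.

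Several questions remain. For $n\ge3$ we have not reduced~\eqref{eq:Kmin} to fewer variables. We have not treated non-admissible values of $\beta$, or the variable node. Our arguments condition on the value of the side information, so they do not apply to the quantum conjectures of~\cite{HGT23}.

\appendix[Proof of Lemma~\ref{lem:shape}]

\emph{Step 1: Formulas.} Put $b=\alpha-1$ and $z=\tanh u$ with $u>0$. Dots still denote $z\frac d{dz}$. From $1\pm z=e^{\pm u}/\cosh u$ we get
\begin{align}
N=\frac{\cosh\alpha u}{\cosh^\alpha u},\qquad N'=\frac{\alpha\sinh bu}{\cosh^bu},\qquad N''=\frac{\alpha b\cosh((1-b)u)}{\cosh^{b-1}u}.
\end{align}
Write $\eta_\beta$ for $\eta$ and let $m=zN'/(\alpha N)$. Since $\phi'$ is proportional to $N^{\beta/\alpha-1}N'$, we have $\eta_\beta=zN''/N'+(\beta-\alpha)m$. We use this as the definition of $\eta_\beta$ for all real $\beta$. In particular $\eta_\beta=\eta_0+\beta m=\eta_1-(1-\beta)m$. The addition formulas give
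\begin{align}
m&=\frac{\sinh u\,\sinh bu}{\cosh\alpha u}=\frac12\Big(1-\frac{\cosh((\alpha-2)u)}{\cosh\alpha u}\Big),&
\eta_\alpha&=\frac b2\Big(1+\frac{\sinh((2-b)u)}{\sinh bu}\Big),\label{eq:f1}\\
\eta_\beta&=\frac{\sinh u\,\big(b\cosh^2u+(\beta-1)\sinh^2bu\big)}{\sinh bu\,\cosh\alpha u},&
\eta_1&=\frac{b\sinh u}{\sinh bu}\cdot\frac{\cosh^2u}{\cosh\alpha u}.\label{eq:f2}
\end{align}
As $u\to0$ we have $m=bu^2+O(u^4)$ and $\eta_\alpha=1+\frac13(1-b)(2-b)u^2+O(u^4)$. Since $(1-b)(2-b)/(3b)=\alpha-\beta_c(\alpha)$, it follows that
\begin{align}
\eta_\beta=1+\big(\beta-\beta_c(\alpha)\big)m+O(m^2).\label{eq:slope}
\end{align}

\emph{Step 2: The cases $\beta=\alpha$, $\alpha<1$ and $\alpha\ge2$.} The ratio $\sinh\omega u/\sinh\omega'u$ is strictly increasing for $\omega>\omega'>0$, and so is $\cosh\omega u/\cosh\omega'u$ for $\omega>\omega'\ge0$. By~\eqref{eq:f1}, $\eta_\alpha$ is therefore increasing for $b<1$, nonincreasing for $1\le b\le2$, and increasing for $b>2$. This settles $\beta=\alpha$.

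The two factors of $\eta_1$ in~\eqref{eq:f2} are positive, and the second has logarithmic derivative $2\tanh u-\alpha\tanh\alpha u$ with respect to $u$. If $\alpha<1$, both factors strictly increase and $m$ decreases. If $\alpha\ge2$, the first factor is nonincreasing, the second strictly decreases, and $m$ increases. For $\beta\in[0,1]$, the function $\eta_\beta=\eta_1-(1-\beta)m$ is thus strictly increasing in the first case and strictly decreasing in the second.

\emph{From now on $1<\alpha<2$, so $0<b<1$.} Then $m$ increases from $0$ to $1/2$, and $\eta_\beta\to\infty$ as $u\to\infty$ for every $\beta$. Also $\sinh^2bu\le b^2\sinh^2u<b\cosh^2u$, so $\eta_0>0$ by~\eqref{eq:f2}. Hence $\eta_\beta>0$ for $\beta\ge0$. Logarithmic differentiation of $m=zN'/(\alpha N)$ gives
\begin{align}
\dot m=m(1+\eta_0)>0,\qquad \frac{\ddot m}{\dot m}=1+\eta_0+\frac{\dot\eta_0}{1+\eta_0}.\label{eq:mdot}
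\end{align}

\emph{Step 3: Two tools.} We use Descartes' rule of signs in two classical forms~\cite{PS}. A nonzero sum $G(x)=\sum_ja_j\omega_j^x$ with $\omega_1>\omega_2>\dots>0$ has at most as many real zeros as $(a_j)$ has sign changes. A nonzero, everywhere convergent real power series has at most as many positive zeros as its coefficients have sign changes. Since $\sum_ja_j\sinh\omega_ju=\sum_{k\text{ odd}}G(k)u^k/k!$, we obtain the first tool.
\begin{itemize}
\item[(T1)] The function $\sum_ja_j\sinh\omega_ju$ has at most as many zeros in $u>0$ as $G$ has in $x>0$.
\item[(T2)] A continuous function on an interval whose graph meets no line in three points is strictly convex or strictly concave.
\end{itemize}
For (T2), the second divided difference is continuous and never zero on the connected set of increasing triples, so it has constant sign.

\emph{Step 4: $\eta_\beta$ is a strictly convex function of $m$.} We claim that, for all real $\beta$ and $\lambda$, the equation $\eta_\beta=\lambda$ has at most two solutions $u>0$. For $\beta\ge\alpha$ this holds because $\eta_\beta=\eta_\alpha+(\beta-\alpha)m$ is strictly increasing. Let $\beta<\alpha$. By~\eqref{eq:f2},
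\begin{align}
4\sinh bu\,\cosh\alpha u\,(\eta_\beta-\lambda)=b\sinh3u+A\sinh((1+2b)u)+B\sinh u+C\sinh(|1-2b|u),
\end{align}
where $A=\beta-1-2\lambda$, $B=b-2(\beta-1)+2\lambda$ and $C=(\beta-1)\operatorname{sgn}(1-2b)$. The frequencies satisfy $3>1+2b>1>|1-2b|$. Consider
\begin{align}
G(x)=b\,3^x+A(1+2b)^x+B+C|1-2b|^x,
\end{align}
with the last term omitted if $C=0$. If $C\ge0$, the sequence $(b,A,B,C)$ has at most two sign changes. If $C<0$, then $G$ has at most three real zeros and $G(x)\to-\infty$ as $x\to-\infty$. Moreover $G(0)$ equals $2b$ if $b<1/2$ and $2(\alpha-\beta)$ if $b>1/2$. So $G(0)>0$, and one of the zeros is negative. In either case $G$ has at most two positive zeros, and (T1) proves the claim.

By the claim, the graph of $\eta_\alpha$ as a function of $m\in(0,\frac12)$ meets no line in three points. This function is unbounded above on a bounded interval, so it is not concave. By (T2) it is strictly convex. The same is true of every $\eta_\beta$, which differs from it by a multiple of $m$. In particular $\dot\eta_\beta$ vanishes at most once.

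By~\eqref{eq:slope}, $\eta_\beta$ is strictly increasing if $\beta\ge\beta_c(\alpha)$, and it is below $1$ near $z=0$ if $\beta<\beta_c(\alpha)$. Only the convexity of $\eta_\beta\circ\phi^{-1}$ remains to be shown.

\emph{Step 5: $1/\eta_1$ is a concave function of $v=z^2$.} Write $g(v)=1/\eta_1$. Then
\begin{align}
g=\frac2b\cdot\frac{\sinh((1+2b)u)-\sinh u}{\sinh3u+\sinh u},\qquad 1-v=\frac{4\sinh u}{\sinh3u+\sinh u}.
\end{align}
After clearing the denominator, an equation $g=\lambda+\mu(1-v)$ says that a nonzero combination of three hyperbolic sines vanishes. By (T1) it has at most two solutions. So $g$ is strictly convex or strictly concave by (T2). Since $g(0+)=1$ and $g(1-)=0$, convexity would give $g\le1-v$. But $g/(1-v)\to\infty$ as $u\to\infty$. Hence $g$ is concave.

The operator $z\frac d{dz}$ equals $2v\frac d{dv}$. So $g''\le0$ becomes $\ddot g\le2\dot g$, and the tangent inequality $1=g(0+)\le g-vg'$ becomes $1\le g-\dot g/2$. In terms of $\eta_1$ these read
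\begin{align}
\ddot\eta_1\ge2\dot\eta_1+\frac{2\dot\eta_1^2}{\eta_1},\qquad 1-\eta_1\ge-\frac{\dot\eta_1}{2\eta_1}.\label{eq:g}
\end{align}

\emph{Step 6: Convexity in $\phi$.} Let $D_\beta=\ddot\eta_\beta-(1+\eta_\beta)\dot\eta_\beta$. Applying $z\frac d{dz}$ to $d\eta_\beta/d\phi=\dot\eta_\beta/\psi$ gives $D_\beta/\psi$. It therefore suffices to prove, for $\beta\in[0,1]$, that $D_\beta\ge0$ with equality at no more than one point.

By Step~4 and the chain rule, $\ddot\eta_\beta\ge\dot\eta_\beta\,\ddot m/\dot m$. Together with~\eqref{eq:mdot} this gives
\begin{align}
D_\beta\ge\dot\eta_\beta\Big(\frac{\dot\eta_0}{1+\eta_0}-\beta m\Big).\label{eq:D}
\end{align}
For $\beta=0$ the right side is $\dot\eta_0^2/(1+\eta_0)$, which settles this case.

Let $\beta=1$. Where $\dot\eta_1\le0$ we have $\dot\eta_0=\dot\eta_1-\dot m<0$. There~\eqref{eq:D} gives $D_1\ge0$, strictly unless $\dot\eta_1=0$. Where $\dot\eta_1>0$, the two inequalities in~\eqref{eq:g} give
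\begin{align}
D_1\ge\dot\eta_1\Big(1-\eta_1+\frac{2\dot\eta_1}{\eta_1}\Big)\ge\frac{3\dot\eta_1^2}{2\eta_1}>0.
\end{align}

Finally let $0<\beta<1$. Substituting $\eta_\beta=(1-\beta)\eta_0+\beta\eta_1$ and $\eta_1-\eta_0=m$ into the definition of $D_\beta$ yields
\begin{align}
D_\beta=(1-\beta)D_0+\beta D_1+\beta(1-\beta)\,m\dot m>0.
\end{align}
This completes the proof of Lemma~\ref{lem:shape}.\hfill$\square$

\end{document}
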